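\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algpseudocode}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bXi}{\bm{\Xi}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\rmF}{\mathrm{F}}\newcommand{\calE}{\mathcal{E}}\newcommand{\bbE}{\mathbb{E}}
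\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Relative Error Bounds for NMF under a Spectral Assumption and a Sharp Threshold for the Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many factors nonnegative matrix factorization (NMF) needs, in the worst case, to explain a $1-\epsilon$ fraction of the energy explained by the rank-$K$ truncated singular value decomposition (SVD). Fix $\epsilon$ and a bound $\kappa$ on the condition number $\sigma_1/\sigma_K$ of the nonnegative data matrix. If the ratio $\sigma_K/\sigma_{K+1}$ exceeds $\sigma_1/\sigma_K$ by any fixed factor larger than one, then $O(K)$ factors suffice, and a randomized polynomial-time algorithm finds them. If the two ratios are allowed to be equal, or if no gap is assumed at all, the answer jumps to $K^{(1+\kappa)/2+o(1)}$. We also show that, with or without a gap, $O(K)$ factors match the squared relative error of the SVD up to an additive $\epsilon$. The bounds do not depend on the size of the matrix, and they use no separability, clusterability or generative assumption. The constant in $O(K)$ is exponential in a power of $\kappa$, which we prove to be unavoidable.
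\end{abstract}

\section{Introduction}
In nonnegative matrix factorization (NMF), a data matrix $\bV\in\mathbb{R}_+^{F\times N}$ is approximated by a product $\bW\bH$ with $\bW\in\mathbb{R}_+^{F\times M}$ and $\bH\in\mathbb{R}_+^{M\times N}$. We call $M$ the number of factors. Finding the best product is NP-hard~\cite{Vavasis}, and error guarantees for efficient algorithms usually start from a hidden structure in $\bV$, most often separability~\cite{Donoho,Arora,Gillis}.

Liu and Tan~\cite{LT} took clusterability as the starting point. When the columns of $\bV$ lie in $K$ well-separated circular cones, they showed that clustering followed by one rank-one NMF per cluster has relative error at most the sine of the largest cone angle. For a random model of such data, they also showed that the ratio $\sigma_k/\sigma_{k+1}$ of adjacent singular values peaks at $k=K$ \cite[Theorems 5 and 9]{LT}. The cones therefore have two consequences: an accurate NMF and a gap in the spectrum. The gap can be read off any data matrix, whereas real data seldom satisfy the cone assumption. Guarantees for perturbed data and minimax lower bounds were both left open in~\cite{LT}.

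This raises the question of whether the cones are needed. Do the singular values of a nonnegative matrix, by themselves, guarantee that NMF is nearly as accurate as the SVD? We show that they do, and we find the exact size of the gap at which linearly many factors begin to suffice.

\subsection{Main Contributions}
\subsubsection{Theoretical Contributions}
Let $\bV_K$ be a best rank-$K$ approximation of $\bV$. We look for $\bW,\bH\ge0$ with
\begin{equation}\label{eq:target}
\|\bV-\bW\bH\|_\rmF^2\le\|\bV-\bV_K\|_\rmF^2+\epsilon\|\bV_K\|_\rmF^2 .
\end{equation}
Such a product explains at least a $1-\epsilon$ fraction of the energy that $\bV_K$ explains. The requirement stays meaningful when noise carries almost all of $\|\bV\|_\rmF^2$. Let $M^*(K)$ be the least number of factors that achieves~\eqref{eq:target} for every nonnegative $\bV$, of every size, that satisfies
\begin{equation}\label{eq:intro}
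\sigma_1\le\kappa\sigma_K\qquad\text{and}\qquad\sigma_1\sigma_{K+1}\le(1-\gamma)\sigma_K^2 .
\end{equation}
We allow $\gamma\le0$; for $\gamma\le1-\kappa$ the second condition follows from the first. Our main result is the following dichotomy.

\begin{theorem}\label{thm:dich}
Fix $\kappa>1$, $\gamma\le1$ and $\epsilon\in(0,1)$. As $K\to\infty$,
\begin{equation}
M^*(K)=\begin{cases}\Theta(K),&\gamma>0,\\ K^{(1+\kappa)/2+o(1)},&\gamma\le0.\end{cases}
\end{equation}
\end{theorem}

Thus the statistic $\sigma_K/\sigma_{K+1}$ of~\cite{LT} has a critical value, namely the condition number $\sigma_1/\sigma_K$. If the error is measured against all of $\bV$, no gap is needed: whenever $\sigma_1\le\kappa\sigma_K$, there are $O_{\kappa,\epsilon}(K)$ factors with
\begin{equation}\label{eq:additive}
\frac{\|\bV-\bW\bH\|_\rmF^2}{\|\bV\|_\rmF^2}\le\frac{\|\bV-\bV_K\|_\rmF^2}{\|\bV\|_\rmF^2}+\epsilon
\end{equation}
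(Corollary~\ref{cor:add}). The constants in the linear bounds are exponential in a power of $\kappa$. Theorem~\ref{thm:kappa} shows that they must be, even for matrices of rank exactly $K$.

\subsubsection{Algorithmic Contributions}
Both linear bounds are attained, in expectation, by a polynomial-time algorithm. It first fits $\bV$ by the positive part of a signed matrix. It then rounds the fit to an average of matrices of the kind used in~\cite{LT}, each of which has one rank-one factor per cluster of columns. No NMF with $K$ factors is more accurate than $\bV_K$, so this is also a bicriteria approximation algorithm for NMF. Our constants are far too large for practical use, and we report no experiments.

\subsection{Related Work}
\subsubsection{Provable NMF}
Besides separability and cones, recovery guarantees are available under subset-separability~\cite{GeZou} and under generative models for $\bH$~\cite{Li}. Without such structure, Arora et al.\ \cite[Section 6]{Arora} assume that some NMF with $K$ factors has relative error $\epsilon$. They find one with relative error $O(\epsilon^{1/2}K^{1/4})$ in time exponential in a polynomial in $K\log(1/\epsilon)$. All of these results presuppose a good factorization, while here its existence is part of the conclusion. The SVD is widely used to initialize NMF~\cite{Bou}. We know of no earlier result that derives \eqref{eq:target} or~\eqref{eq:additive}, with $O(K)$ factors, from a bound on the condition number and the gap.

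\subsubsection{Spectral Decompositions of Graphs}
The closest results concern normalized adjacency matrices. Oveis Gharan and Trevisan~\cite{OT}, extending Frieze and Kannan~\cite{FK}, approximate a graph by a number of cut matrices linear in its threshold rank. Their coefficients are signed and their error is measured in the cut norm. Lee, Oveis Gharan and Trevisan~\cite{LOT} turn many eigenvalues near one into many disjoint sparse cuts, with bounds independent of the number $k$ of cuts under a Laplacian gap of order $\log^2k$. We share with them the use of angles in the spectral embedding, and of the noisy hypercube as an extremal example. In our range of $\kappa$, disjoint clusters are not enough (Remark~\ref{rem:cluster}).

\subsubsection{Techniques}
Algorithm~\ref{alg:ascent} follows the pattern of dense model theorems and their proofs by boosting~\cite{Gowers,TTV}. Tensoring an embedding and comparing local with global correlation are ideas from~\cite{AKKSTV,BRS}. The rounding uses Maurey's sampling argument~\cite{Pisier}, random hyperplanes~\cite{GW} and Gaussian thresholds~\cite{KMS}. The cost of sampling is governed by the nonnegative nuclear norm, which Fawzi and Parrilo~\cite{FP} used for lower bounds. The two cases in Appendix~\ref{app:nogap} were suggested by data-dependent hashing~\cite{AR}.

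\subsection{Notations}
Matrices and vectors are in boldface, and inequalities between them are entrywise. The norms $\|\cdot\|_\rmF$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $\ip{\bA}{\bB}:=\mathrm{tr}(\bA^T\bB)$. We write $[\cdot]_+$ for the entrywise positive part and $\circ$ for the entrywise product. The singular values of $\bV$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros, and $S_K:=\|\bV_K\|_\rmF^2$. The \emph{energy explained} by a matrix $\bX$ is
\begin{equation}
\calE(\bX):=\|\bV\|_\rmF^2-\|\bV-\bX\|_\rmF^2=2\ip{\bV}{\bX}-\|\bX\|_\rmF^2 ,
\end{equation}
so \eqref{eq:target} says that $\calE(\bW\bH)\ge(1-\epsilon)S_K$. Running times count real arithmetic operations, random draws and SVDs.

\section{Problem Formulation}
This section states our assumption in a form slightly more general than~\eqref{eq:intro} and collects the standard tools that we need.

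\subsection{Our Spectral Assumption on $\bV$}
Let $\bV\in\mathbb{R}_+^{F\times N}$ be nonzero, let $L\ge K\ge1$ be integers and let $\gamma\in(0,1]$. The \emph{spectral assumption} is
\begin{equation}\label{eq:ass}
\sigma_1\le\kappa\sigma_K\qquad\text{and}\qquad\sigma_1\sigma_{L+1}\le(1-\gamma)\sigma_K^2 .
\end{equation}
Taking $L>K$ accommodates spectra that decay gradually. In the lemmas, algorithms and proofs that lead to our upper bounds, we scale $\bV$ so that $\sigma_1=1$. Then $S_K\le K\le L$. Throughout, $\epsilon\in(0,1)$.

\begin{remark}
Condition~\eqref{eq:ass} can be checked with one SVD. Up to a small change in $\kappa$ and $\gamma$, it survives any perturbation that is small in spectral norm and keeps the matrix nonnegative. It is not comparable with the assumption of~\cite{LT}. For narrow cones of equal weight whose axes meet at a common angle $\beta$, the ratio $\sigma_1^2/\sigma_K^2$ is about $(1+(K-1)\cos\beta)/(1-\cos\beta)$. This stays bounded only if the axes are nearly orthogonal.
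\end{remark}

\subsection{Useful Lemmas}
\begin{lemma}\label{lem:std}
The following facts are standard.
\begin{enumerate}
\item (Perturbation of singular values~\cite{Golub}.) For matrices of equal size, $\sum_k(\sigma_k(\bA)-\sigma_k(\bB))^2\le\|\bA-\bB\|_\rmF^2$.
\item (Perron--Frobenius.) A nonnegative matrix has a nonnegative pair of leading singular vectors.
\item (Schur test.) Let $\bA,\ba,\bb\ge0$, with $\bA(i,j)=0$ whenever $a_ib_j=0$. If $\bA\bb\le\beta\ba$ and $\bA^T\ba\le\beta\bb$, then $\|\bA\|_2\le\beta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sampling~\cite{Pisier}]\label{lem:sample}
Let $\bar\bXi$ be the average of $n$ independent copies of a random matrix $\bXi$ with mean $\bZ$. Then
\begin{equation}
\bbE\,\calE(\bar\bXi)\ge\calE(\bZ)-\bbE\|\bXi\|_\rmF^2/n .
\end{equation}
If $\bZ=\bW\bH$ with $\bW,\bH\ge0$, then $\bXi$ can be chosen nonnegative and of rank at most one, with $\bbE\|\bXi\|_\rmF^2\le\|\bW\|_\rmF^2\|\bH\|_\rmF^2$.
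\end{lemma}
\begin{IEEEproof}
The first claim follows from $\bbE\|\bar\bXi\|_\rmF^2\le\|\bZ\|_\rmF^2+\bbE\|\bXi\|_\rmF^2/n$. For the second, we may assume $\bW\ne0$. Draw $k$ with probability $\pi_k:=\|\bW(:,k)\|_2^2/\|\bW\|_\rmF^2$ and set $\bXi:=\bW(:,k)\bH(k,:)/\pi_k$.
\end{IEEEproof}

\section{Non-Probabilistic Theorems}
We first construct a signed matrix $\bY$ with small factors whose positive part explains almost as much energy as $\bV_K$.

\begin{definition}
A matrix $\bY$ is \emph{$\Lambda$-admissible} if $\bY=\bW_1\bH_1-\bW_2\bH_2$, where the four factors are nonnegative, each has squared Frobenius norm at most $\Lambda L$, and $\|\bW_1\bH_1\|_2\le\Lambda$. The inner dimensions are unrestricted. A \emph{probe} is a nonnegative matrix $\bA$, of any shape, with $\|\bA\|_2\le1$ and $\|\bA\|_\rmF^2\le L$.
\end{definition}

Algorithm~\ref{alg:ascent} increases the potential
\begin{equation}
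\Phi(\bY):=2\ip{\bV}{\bY}-\|[\bY]_+\|_\rmF^2 .
\end{equation}
Since $\bV\ge0$, we have $\calE([\bY]_+)\ge\Phi(\bY)$.

\begin{algorithm}[t]
\caption{Ascent along probes}\label{alg:ascent}
\begin{algorithmic}
\State {\bf Input}: $\bV\ge0$ with $\sigma_1=1$, integers $L\ge K$, and $\epsilon,\delta\in(0,1)$. Start from $\bY:=0$.
\State 1) Set $\bX:=[\bY]_+$. If $\ip{\bV}{\bY}<\|\bX\|_\rmF^2$, multiply $\bY$ and $\bX$ by $\ip{\bV}{\bY}/\|\bX\|_\rmF^2$. Set $\bR:=\bV-\bX$.
\State 2) If $\Phi(\bY)\ge S_K-\epsilon L$, \emph{succeed} and return $\bY$.
\State 3) If $\|\bX\|_2>2$, take nonnegative unit leading singular vectors $\bw,\bh$ of $\bX$, set $\bY:=\bY-\bw\bh^T$ and go to 1).
\State 4) If a probe $\bA$ with $F$ rows has $\|\bA^T\bR\|_\rmF>\delta\sqrt L$, set $\bY:=\bY+\bA\bA^T\bR$ and go to 1).
\State \phantom{4)} If a probe $\bA$ with $N$ rows has $\|\bR\bA\|_\rmF>\delta\sqrt L$, set $\bY:=\bY+\bR\bA\bA^T$ and go to 1).
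\State 5) \emph{Stall} and return $\bX$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg:ascent} makes at most $L+2\delta^{-2}$ updates, and $\bY$ is always $9\delta^{-2}$-admissible. Whenever Step 4 is reached,
\begin{equation}\label{eq:deficit}
\|\bX\|_2\le2\qquad\text{and}\qquad\|\bX\|_\rmF^2<S_K-\epsilon L .
\end{equation}
In particular, $\bX/2$ and $\bX^T/2$ are then probes.
\end{lemma}
\begin{IEEEproof}
For any $\bD$ we have $[\bY+\bD]_+\le[\bX+\bD]_+$, and therefore
\begin{equation}
\Phi(\bY+\bD)\ge\Phi(\bY)+2\ip{\bR}{\bD}-\|\bD\|_\rmF^2 .
\end{equation}
In Step 3, $\ip{\bR}{\bD}=\|\bX\|_2-\bw^T\bV\bh\ge1$ and $\|\bD\|_\rmF=1$, so $\Phi$ grows by at least $1$. In the first case of Step 4, $\ip{\bR}{\bD}=\|\bA^T\bR\|_\rmF^2\ge\|\bD\|_\rmF^2$, so $\Phi$ grows by at least $\delta^2L$. The second case is symmetric. While $\Phi(\bY)\ge0$ we have $\ip{\bV}{\bY}\ge0$, and Step 1 replaces $\bY$ by the multiple $t\bY$, $t\in[0,1]$, that maximizes $\Phi$. So $\Phi$ starts at $0$ and never decreases. Updates occur only while $\Phi<L$. Hence Step 3 makes at most $L$ of them and Step 4 at most $2\delta^{-2}$.

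An update in Step 4 adds $\bA(\bA^T\bV)$ to $\bW_1\bH_1$ and $\bA(\bA^T\bX)$ to $\bW_2\bH_2$, or else it adds $(\bV\bA)\bA^T$ and $(\bX\bA)\bA^T$. Appending these blocks raises the squared Frobenius norm of each factor by at most $4L$, and $\|\bW_1\bH_1\|_2$ by at most $1$. Step 3 appends unit vectors to $\bW_2$ and $\bH_2$, and Step 1 only shrinks the factors. This proves admissibility. Finally, $\ip{\bV}{\bY}\ge\|\bX\|_\rmF^2$ after Step 1. Thus $\|\bX\|_\rmF^2\le\Phi(\bY)$, and \eqref{eq:deficit} follows from Steps 2 and 3.
\end{IEEEproof}

If the probes $\bX/2$ and $\bX^T/2$ give no update, then $\bX$ and $\bR$ act on nearly orthogonal subspaces. The large singular values of $\bV$ that $\bX$ misses must then appear in $\bR$.

\begin{lemma}\label{lem:split}
Let $0<\rho\le\sigma_K$, $0<\theta\le1/8$ and $\delta\le\theta\rho^2\epsilon/20$. Suppose that $\bV=\bX+\bR$, that \eqref{eq:deficit} holds, and that
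\begin{equation}\label{eq:orth}
\|\bX^T\bR\|_\rmF\le2\delta\sqrt L,\qquad\|\bR\bX^T\|_\rmF\le2\delta\sqrt L .
\end{equation}
Put $d:=\lceil\epsilon L/2\rceil\le L$. Then $\sigma_d(\bR)\ge(1-\theta)\rho$, and the rank-$d$ truncated SVD $\bP\bSigma\bQ^T$ of $\bR$ satisfies
\begin{align}
\|\bA^T\bP\|_\rmF&\le(2/\rho)\|\bA^T\bR\|_\rmF\quad\text{for every $\bA$ with $F$ rows},\label{eq:transfer}\\
\ip{\bV}{\bP\bQ^T}&\ge(1-2\theta)\rho d .\label{eq:corr}
\end{align}
\end{lemma}
\begin{IEEEproof}
Merge the squared singular values of $\bX$ and of $\bR$ into one list $\mu_1\ge\mu_2\ge\cdots$. By \eqref{eq:orth}, $\bV\bV^T$ is within Frobenius distance $4\delta\sqrt L$ of $[\bX,\bR][\bX,\bR]^T$. The latter has the same nonzero eigenvalues as $[\bX,\bR]^T[\bX,\bR]$, which is within $3\delta\sqrt L$ of $\mathrm{diag}(\bX^T\bX,\bR^T\bR)$. Two applications of Lemma~\ref{lem:std} give
\begin{equation}\label{eq:merge}
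\sum_k(\mu_k-\sigma_k^2)^2\le49\delta^2L .
\end{equation}
Let $s:=(1-\theta)\rho$, and let $d_0$ be the number of singular values of $\bR$ that are at least $s$. Since $\rho^2-s^2\ge\theta\rho^2$, at most $49\delta^2L/(\theta\rho^2)^2\le\epsilon L/8$ indices $k\le K$ have $\mu_k<s^2$. Of the other indices $k\le K$, all but at most $d_0$ come from $\bX$. Sum $\mu_k$ over those that do, and use $\sigma_k\le1$, \eqref{eq:merge} and the Cauchy--Schwarz inequality. This yields
\begin{equation}
\|\bX\|_\rmF^2\ge S_K-d_0-\epsilon L/8-7\delta L\ge S_K-d_0-\epsilon L/2 .
\end{equation}
By \eqref{eq:deficit}, $d_0>\epsilon L/2$, so $d_0\ge d$.

Inequality \eqref{eq:transfer} follows from $\bP=\bR\bQ\bSigma^{-1}$ and $\|\bSigma^{-1}\|_2\le2/\rho$. Applying it to $\bX$ gives
\begin{equation}
|\ip{\bX}{\bP\bQ^T}|\le\sqrt d\,\|\bX^T\bP\|_\rmF\le4\delta L/\rho\le\theta\rho d .
\end{equation}
Together with $\ip{\bR}{\bP\bQ^T}\ge sd$, this proves \eqref{eq:corr}.
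\end{IEEEproof}

Write row $i$ of $\bP$ as $a_i\bp_i^T$ and row $j$ of $\bQ$ as $b_j\bq_j^T$, where $a_i,b_j\ge0$ and $\bp_i,\bq_j$ are unit vectors. Then $\|\ba\|_2^2=\|\bb\|_2^2=d$. Define the cosines $c_{ij}:=\bp_i^T\bq_j$ and the matrices
\begin{equation}\label{eq:G}
\bG_\ell(i,j):=a_ib_jc_{ij}^{\,\ell},\qquad \ell=0,1,2,3 .
\end{equation}
Thus $\bG_0=\ba\bb^T$ and $\bG_1=\bP\bQ^T$. The next proof shows where the threshold comes from. A nonnegative matrix that has correlation $\rho$ with the cosines has correlation at least $\rho^2$ with their squares. Singular values below $\rho^2$ cannot account for this.

\begin{theorem}\label{thm:det}
Assume \eqref{eq:ass}, and let $\rho:=\sigma_K$ and $\delta:=\gamma^2\rho^5\epsilon^2/160$. Then Algorithm~\ref{alg:ascent} succeeds, even if Step 4 tries only the four probes $\bX/2$, $\bX^T/2$, $[\bG_3]_+$ and $[-\bG_3]_+$, in this order. Its output is $9\delta^{-2}$-admissible and satisfies $\calE([\bY]_+)\ge S_K-\epsilon L$.
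\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:ascent}, it suffices to show that Step 4 always makes an update. Suppose that the first two probes give none. Then \eqref{eq:orth} holds, and Lemma~\ref{lem:split} applies with $\theta:=\gamma/8$.

We first check that $[\pm\bG_3]_+$ are probes. We have $(\bG_2\bb)_i=a_i\|\bQ\bp_i\|_2^2=a_i$, and likewise $\bG_2^T\ba=\bb$. Since $0\le[\pm\bG_3]_+\le\bG_2$, the Schur test bounds their spectral norms by $1$. Their squared Frobenius norms are at most $\|\bG_1\|_\rmF^2=d\le L$.

Because $\bV\ge0$, the Cauchy--Schwarz inequality gives $\ip{\bV}{\bG_1}^2\le\ip{\bV}{\bG_0}\ip{\bV}{\bG_2}$. Here $\ip{\bV}{\bG_0}=\ba^T\bV\bb\le d$. By \eqref{eq:corr},
\begin{equation}\label{eq:sq1}
\ip{\bV}{\bG_2}\ge(1-2\theta)^2\rho^2d\ge(1-\gamma/2)\rho^2d .
\end{equation}
On the other hand, $\bG_2(i,j)$ is the inner product of $a_i\bp_i\otimes\bp_i$ and $b_j\bq_j\otimes\bq_j$, so $\|\bG_2\|_*\le\|\ba\|_2\|\bb\|_2=d$. Splitting $\bV$ into $\bV_L$ and $\bV-\bV_L$ and using \eqref{eq:ass}, we obtain
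\begin{equation}\label{eq:sq2}
\ip{\bV}{\bG_2}\le\sqrt L\,\|\bG_2\|_\rmF+(1-\gamma)\rho^2d .
\end{equation}
Since $d\ge\epsilon L/2$, \eqref{eq:sq1} and \eqref{eq:sq2} imply
\begin{equation}\label{eq:big}
\ip{\bG_3}{\bG_1}=\|\bG_2\|_\rmF^2\ge\gamma^2\rho^4\epsilon^2L/16 .
\end{equation}
If a probe $\bA\in\mathbb{R}_+^{F\times N}$ gives no update, then $|\ip{\bA}{\bG_1}|\le\sqrt d\,\|\bA^T\bP\|_\rmF\le2\delta L/\rho$ by \eqref{eq:transfer}. If this held for both $[\bG_3]_+$ and $[-\bG_3]_+$, we would have $\ip{\bG_3}{\bG_1}\le4\delta L/\rho=\gamma^2\rho^4\epsilon^2L/40$, contrary to \eqref{eq:big}.
\end{IEEEproof}

\section{Probabilistic Theorems}
The matrix $[\bY]_+$ is nonnegative but may have full rank. We now round it to a product with few factors.

Let $\bY=\bW_1\bH_1-\bW_2\bH_2$ be $\Lambda$-admissible, with $\Lambda\ge1$. In this section only, let $a_i$ be the norm of row $i$ of $[\bW_1,\bW_2]$, and let $b_j$ be the norm of column $j$ of the matrix obtained by stacking $\bH_1$ on $\bH_2$. Then $\|\ba\|_2^2,\|\bb\|_2^2\le2\Lambda L$. For $\ell=1,2$, the vectors $\bW_\ell(i,:)^T/a_i$ and $\bH_\ell(:,j)/b_j$ have norm at most one, where $0/0:=0$. We extend them to unit vectors $\bp_{\ell i}$ and $\bq_{\ell j}$, using one new coordinate for the rows and another for the columns. Then
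\begin{equation}
(\bW_\ell\bH_\ell)(i,j)=a_ib_ju_\ell(i,j),\qquad u_\ell(i,j):=\bp_{\ell i}^T\bq_{\ell j}\in[0,1].
\end{equation}
Algorithm~\ref{alg:round} uses the parameters and the function
\begin{equation}\label{eq:param}
\eta:=\frac{\epsilon}{16\Lambda^2},\qquad m:=\lceil\pi^2\eta^{-4}\rceil,\qquad n:=\lceil\Lambda^2L/\epsilon\rceil,\qquad\varphi(u,u'):=\frac{[u-u']_+}{u+\eta}.
\end{equation}

\begin{algorithm}[t]
\caption{Random clustering and rank-one factors}\label{alg:round}
\begin{algorithmic}
\State {\bf Input}: A $\Lambda$-admissible $\bY$ with its factors, and $\epsilon\in(0,1)$
\State {\bf Output}: The average $\bW\bH$ of $n$ independent matrices $\bXi$, each generated as follows
\State 1) Draw a nonnegative rank-one matrix $\bXi_0$ with mean $\bW_1\bH_1$, as in Lemma~\ref{lem:sample}.
\State 2) For $\ell=1,2$, independently draw $m$ uniformly random hyperplanes through the origin. Let $t_\ell(i,j)$ be the fraction of them that separate $\bp_{\ell i}$ from $\bq_{\ell j}$, and let $\hat u_\ell(i,j):=[\cos(\pi t_\ell(i,j))]_+$.
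\State 3) Set $\bPsi(i,j):=\varphi(\hat u_1(i,j),\hat u_2(i,j))$ and $\bXi:=\bXi_0\circ\bPsi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} returns an NMF with at most $4^mn$ factors, and $\bbE\,\calE(\bW\bH)\ge\calE([\bY]_+)-2\epsilon L$.
\end{lemma}
\begin{IEEEproof}
Cluster the columns according to the sides of the $2m$ hyperplanes on which their vectors fall. There are at most $4^m$ clusters, and columns of $\bPsi$ in the same cluster are equal. So $\bXi$ is nonnegative and has rank at most one on each cluster. This gives the number of factors.

On $[0,1]^2$, the function $\varphi$ takes values in $[0,1]$ and is $\eta^{-1}$-Lipschitz in each argument. It also satisfies $|u\varphi(u,u')-[u-u']_+|\le\eta$. A random hyperplane separates two unit vectors with inner product $u$ with probability $\arccos(u)/\pi$~\cite{GW}. Hence $\bbE|\hat u_\ell-u_\ell|\le\pi/(2\sqrt m)$ at each entry, and
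\begin{equation}
|\bbE\,\bPsi(i,j)-\varphi(u_1(i,j),u_2(i,j))|\le\pi/(\eta\sqrt m)\le\eta .
\end{equation}
Let $\bZ:=\bbE\,\bXi=(\bW_1\bH_1)\circ\bbE\,\bPsi$. It follows that $|\bZ-[\bY]_+|\le2\eta\,\ba\bb^T$ entrywise. Both $\bZ$ and $[\bY]_+$ lie between $0$ and $\bW_1\bH_1$, so
\begin{align}
|\calE(\bZ)-\calE([\bY]_+)|&=|\ip{2\bV-\bZ-[\bY]_+}{\bZ-[\bY]_+}|\nonumber\\
&\le4\eta\,\ba^T(\bV+\bW_1\bH_1)\bb\le8\eta(1+\Lambda)\Lambda L\le\epsilon L .
\end{align}
Finally, $\bbE\|\bXi\|_\rmF^2\le\bbE\|\bXi_0\|_\rmF^2\le\Lambda^2L^2$. By Lemma~\ref{lem:sample}, averaging $n$ copies loses at most another $\epsilon L$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under the spectral assumption \eqref{eq:ass}, a randomized algorithm finds $\bW\in\mathbb{R}_+^{F\times M}$ and $\bH\in\mathbb{R}_+^{M\times N}$ with
\begin{equation}\label{eq:main}
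M\le L\exp\!\Big(\Big(\frac{2\kappa}{\gamma\epsilon}\Big)^{C}\Big)\qquad\text{and}\qquad
\bbE\|\bV-\bW\bH\|_\rmF^2\le\|\bV-\bV_K\|_\rmF^2+\epsilon L\sigma_K^2 .
\end{equation}
Its running time is polynomial in $F$, $N$, $L$, $\kappa$, $1/\gamma$ and $1/\epsilon$. In particular, if $L=K$, some outcome satisfies \eqref{eq:target}.
\end{theorem}
\begin{IEEEproof}
Scale so that $\sigma_1=1$, and run Algorithms~\ref{alg:ascent} and~\ref{alg:round} with $\epsilon\sigma_K^2/3$ in place of $\epsilon$. Theorem~\ref{thm:det} and Lemma~\ref{lem:round} give $\bbE\,\calE(\bW\bH)\ge S_K-\epsilon L\sigma_K^2$. The quantities $1/\delta$, $\Lambda$, $m$ and $n/L$ are bounded by a polynomial in $\kappa/(\gamma\epsilon)$, which gives the bound on $M$. Each update of Algorithm~\ref{alg:ascent} takes a bounded number of SVDs and matrix products. Algorithm~\ref{alg:round} stores only the nonempty clusters, of which there are at most $N$ per sample. The last statement holds because $K\sigma_K^2\le\|\bV_K\|_\rmF^2$.
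\end{IEEEproof}

\begin{corollary}\label{cor:add}
If $\bV\ge0$ is nonzero and $\sigma_1\le\kappa\sigma_K$, then \eqref{eq:additive} is achieved, in expectation and in polynomial time, with at most $K\exp((2\kappa/\epsilon)^{C'})$ factors. Here $C'$ is an absolute constant.
\end{corollary}
\begin{IEEEproof}
If $S_K\le\epsilon\|\bV\|_\rmF^2$, the zero matrix suffices. Otherwise $\|\bV\|_\rmF^2<K\sigma_1^2/\epsilon$. Let $L\ge K$ be the number of singular values larger than $\sigma_K^2/(2\sigma_1)$, so that \eqref{eq:ass} holds with $\gamma=1/2$. Then $L\sigma_K^2\le4\kappa^2\|\bV\|_\rmF^2$, and hence $L\le4\kappa^4K/\epsilon$. Apply Theorem~\ref{thm:main} with $\epsilon/(4\kappa^2)$ in place of $\epsilon$.
\end{IEEEproof}

\begin{remark}\label{rem:cluster}
A single clustering of the columns, as in~\cite{LT}, cannot give these bounds. Let $\bV$ be the vertex--edge incidence matrix of the complete graph on $K\ge4$ vertices, so that $N=\binom K2$ and $\|\bV\|_\rmF^2=2N$. Then $\sigma_1^2=2K-2$, $\sigma_K^2=K-2$ and $\sigma_{K+1}=0$. The Gram matrix of any $e$ columns has row sums at most $e+1$, so a rank-one fit to them explains energy at most $e+1$. With $M$ clusters, the squared relative error is therefore at least $1/2-M/(2N)$.
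\end{remark}

\section{Determining the Number of Factors}
We now show that the threshold in Theorem~\ref{thm:main} is exact, and we find the number of factors needed on its other side.

\begin{theorem}\label{thm:lower}
For every $\kappa>1$ and $K\ge3$ there is a nonnegative $\bV$ with $\sigma_1=1$, $\sigma_K=1/\kappa$ and $\sigma_{K+1}=1/\kappa^2$ such that every NMF with $M$ factors has $\calE(\bW\bH)\le M^{2/(1+\kappa)}$. Consequently, \eqref{eq:target} requires
\begin{equation}
M\ge\big((1-\epsilon)K/\kappa^2\big)^{(1+\kappa)/2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $n:=K-1$, $\rho:=1/\kappa$ and $p:=1+\rho$. For $x,y\in\{-1,1\}^n$, set $\bV(x,y):=2^{-n}\prod_{l=1}^n(1+\rho x_ly_l)$. This is a Kronecker power of a matrix with singular values $1$ and $\rho$, so $\rho^k$ is a singular value of multiplicity $\binom nk$. Let $\|\cdot\|_{L^p}$ denote the $L^p$ norm under the uniform probability measure on the entries. The two-function hypercontractivity theorem \cite[Chapters 9 and 10]{OD} states that
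\begin{equation}
2^{-n}\bw^T\bV\bh\le\|\bw\|_{L^p}\|\bh\|_{L^p}=\|\bw\bh^T\|_{L^p}\quad\text{for all }\bw,\bh .
\end{equation}
Write $\bX:=\bW\bH=\sum_{k=1}^M\bX_k$ with nonnegative rank-one terms. Nonnegativity gives $\sum_k\|\bX_k\|_{L^p}^p\le\|\bX\|_{L^p}^p$. By H\"older's inequality and $p\le2$,
\begin{equation}
\ip{\bV}{\bX}\le2^n\sum_k\|\bX_k\|_{L^p}\le2^nM^{1-1/p}\|\bX\|_{L^2}=M^{1/(1+\kappa)}\|\bX\|_\rmF .
\end{equation}
Hence $\calE(\bX)\le M^{2/(1+\kappa)}$. The last claim follows from $S_K\ge K/\kappa^2$.
\end{IEEEproof}

No nonnegative matrix needs a larger exponent.

\begin{theorem}\label{thm:nogap}
For every $\kappa\ge1$, $\epsilon\in(0,1)$ and $\mu>(1+\kappa)/2$ there is a constant $C=C(\kappa,\epsilon,\mu)$ such that every nonnegative $\bV$ with $\sigma_1\le\kappa\sigma_K$ has an NMF with at most $CK^\mu$ factors that satisfies \eqref{eq:target}.
\end{theorem}
\begin{IEEEproof}
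The proof examines what happens when Algorithm~\ref{alg:ascent} stalls. It is given in Appendix~\ref{app:nogap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dich}]
For $\gamma>0$, the upper bound is Theorem~\ref{thm:main} with $L=K$. The $K\times K$ identity matrix needs $(1-\epsilon)K$ factors even without sign constraints. For $\gamma\le0$, the matrix in Theorem~\ref{thm:lower} satisfies \eqref{eq:intro}, and Theorem~\ref{thm:nogap} gives the matching upper bound.
\end{IEEEproof}

Finally, the form of the constant in \eqref{eq:main} cannot be improved to a polynomial in $\kappa$, however large the gap is.

\begin{theorem}\label{thm:kappa}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there are nonnegative matrices of arbitrarily large rank $K$, with $\sigma_1\le\kappa\sigma_K$, for which every NMF of relative error at most $c$ has at least $K\exp(\kappa^c)$ factors.
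\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:kappa}.
\end{IEEEproof}

\section{Conclusion and Future Work}
\subsection{Summary of Contributions}
For nonnegative matrices with $\sigma_1/\sigma_K\le\kappa$, we found the worst-case number of nonnegative factors needed to compete with the rank-$K$ SVD. It is linear in $K$ when $\sigma_1\sigma_{K+1}/\sigma_K^2$ is bounded by a constant below one. It is $K^{(1+\kappa)/2+o(1)}$ as soon as this quantity may equal one. In the linear regime, the factors can be computed in polynomial time.

\subsection{Future Work and Open Problems}
\begin{enumerate}
\item The powers of $\kappa$ in Theorems~\ref{thm:main} and~\ref{thm:kappa} are far apart. We also do not know whether the dependence on $1/\epsilon$ can be made polynomial.
\item The critical window, in which $\gamma$ tends to zero as $K$ grows, remains to be described.
\item Many data matrices have one dominant singular value. By Theorem~\ref{thm:kappa}, useful bounds for large $\kappa$ need further hypotheses. It would be valuable to find checkable ones that cover both \eqref{eq:ass} and the cones of~\cite{LT}.
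\end{enumerate}

\appendices
\section{Proof of Theorem~\ref{thm:nogap}}\label{app:nogap}
Let $\sigma_1=1$, $\rho:=1/\kappa$ and $L:=K$. It suffices to reach energy $S_K-3\epsilon K$, since we may then replace $\epsilon$ by $\epsilon\rho^2/3$. Choose $\theta\in(0,1/8]$ so small that
\begin{equation}\label{eq:exponent}
\tau:=\frac2{1+\theta}-\frac2{1+r}>\frac1\mu,\qquad\text{where } r:=(1-4\theta)\rho .
\end{equation}
This is possible because $\tau\to2/(1+\kappa)$ as $\theta\to0$. Set
\begin{equation}
\lambda:=\frac{\theta^2\rho^2}4,\qquad\eta:=\frac{\theta\lambda}4,\qquad\beta:=\frac4{\rho^2\eta},\qquad\delta:=\frac{\rho^2\eta^2\epsilon^2}{16\beta},\qquad M:=\lceil C_0K^\mu\rceil ,
\end{equation}
where $C_0\ge3$ is chosen at the end. Implied constants depend only on $\kappa$, $\epsilon$ and $\mu$, and not on $C_0$.

Run Algorithm~\ref{alg:ascent} with all probes allowed. If it succeeds, Lemmas~\ref{lem:ascent} and~\ref{lem:round} give the required energy with $O(K)$ factors. Suppose that it stalls. Then Lemma~\ref{lem:split} applies. We use its matrices $\bP,\bSigma,\bQ$ and the notation $a_i,b_j,\bp_i,\bq_j,c_{ij}$ of \eqref{eq:G}. Recall that $\epsilon K/2\le d\le K$. By \eqref{eq:transfer},
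\begin{equation}\label{eq:stall}
\|\bA^T\bP\|_\rmF\le2\delta\sqrt K/\rho\quad\text{for every probe $\bA$ with $F$ rows}.
\end{equation}
We show that $M$ factors now explain energy at least $K\ge S_K$.

Call a pair $(i,j)$ \emph{close} if $c_{ij}>\theta$. Form a network with an arc of capacity $a_i^2$ from the source to each row $i$, an arc of capacity $b_j^2$ from each column $j$ to the sink, and an arc of capacity $(M/K)a_i^2b_j^2$ from $i$ to $j$ for each close pair.

\emph{Case 1: There is a flow $(f_{ij})$ of value at least $\lambda d$.}
Set $\bA(i,j):=f_{ij}/(a_ib_j)$, with $0/0:=0$. The capacities and the Schur test give
\begin{equation}
\|\bA\|_2\le1,\qquad\|\bA\|_\rmF^2\le\frac MK\sum_{i,j}f_{ij}\le M,\qquad\ip{\bA}{\bP\bQ^T}=\sum_{i,j}f_{ij}c_{ij}\ge4\eta d .
\end{equation}
We have $\bQ=\bV^T\bP\bSigma^{-1}-\bX^T\bP\bSigma^{-1}$. By \eqref{eq:stall} for the probe $\bX/2$, the last term has Frobenius norm at most $8\delta\sqrt K/\rho^2$. With $\bS:=\bP\bSigma^{-1}\bP^T$, it follows that
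\begin{equation}
\ip{\bA\bV^T}{\bS}\ge4\eta d-8\delta K/\rho^2\ge3\eta d .
\end{equation}
Let $\bB:=[\bS-\eta\ba\ba^T]_+$, which is symmetric. Since $\bA\bV^T\ge0$ and $\ba^T\bA\bV^T\ba\le d$,
\begin{equation}\label{eq:BA}
\ip{\bV}{\bB\bA}=\ip{\bA\bV^T}{\bB}\ge2\eta d\ge\eta\epsilon K .
\end{equation}

Next we show that $\bB$ is small. If $\bB(i,i')>0$, then $a_ia_{i'}>0$ and $\bB(i,i')\le\bS(i,i')\le\bS(i,i')^2/(\eta a_ia_{i'})$. Also $\sum_{i'}\bS(i,i')^2=a_i^2\|\bSigma^{-1}\bp_i\|_2^2\le4a_i^2/\rho^2$. Hence $\bB\ba\le\beta\ba$ and $\|\bB\|_\rmF^2\le4d/\rho^2\le\beta^2K$. By the Schur test, $\bB/\beta$ is a probe, and \eqref{eq:stall} gives
\begin{equation}
\|\bB\|_\rmF^2\le\ip{\bB}{\bS}\le\|\bB\bP\|_\rmF\|\bP\bSigma^{-1}\|_\rmF\le4\beta\delta K/\rho^2=\eta^2\epsilon^2K/4 .
\end{equation}
Put $u:=K/\ip{\bV}{\bB\bA}$. By \eqref{eq:BA}, $\|u\bB\|_\rmF^2\le K/4$, so $\calE(u\bB\bA)\ge2K-K/4$. Lemma~\ref{lem:sample}, applied to the product $(u\bB)\bA$ with $M$ samples, loses at most $K/4$. Some outcome therefore explains energy at least $K$.

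\emph{Case 2: There is no such flow.}
By the max-flow min-cut theorem, there are a set $I$ of rows and a set $J$ of columns with
\begin{equation}\label{eq:cut}
\sum_{i\in I}a_i^2+\sum_{j\in J}b_j^2+\frac MK\sum_{\substack{i\notin I,\ j\notin J\\(i,j)\text{ close}}}a_i^2b_j^2\le\lambda d .
\end{equation}
Let $\tilde\ba$ and $\tilde\bb$ be $\ba$ and $\bb$ with the entries in $I$ and $J$ set to zero. Since $\|\bV\|_2=1$, this changes the sum $\ip{\bV}{\bG_1}$ by at most $2\sqrt\lambda\,d=\theta\rho d$. By \eqref{eq:corr}, $\sum_{i,j}\bV(i,j)\tilde a_i\tilde b_jc_{ij}\ge(1-3\theta)\rho d$. Pairs with $c_{ij}<r$ contribute at most $rd$, so
\begin{equation}\label{eq:heavy}
\sum_{c_{ij}\ge r}\bV(i,j)\tilde a_i\tilde b_j\ge\theta\rho d .
\end{equation}

Let $t:=\sqrt{\ln M}\ge1$. Let $\Gamma(c)$ be the probability that two standard Gaussian variables with correlation $c$ both exceed $t$. By Slepian's inequality~\cite{Slepian}, $\Gamma$ is nondecreasing. Moreover,
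\begin{equation}\label{eq:gauss}
\Gamma(c)\le M^{-1/(1+c)}\quad(0\le c\le1),\qquad\Gamma(r)=\Omega\big(M^{-1/(1+r)}/\ln M\big).
\end{equation}
The first bound is the Gaussian tail bound for the sum of the two variables. For the second, integrate the joint density over $[t,t+1/t]^2$. On this square the density is at least $(2\pi)^{-1}\exp\big(-\frac{t^2}{1+r}-3-\frac1{4(1-r)}\big)$.

Draw $\bg\sim\mathcal N(0,\bI_d)$ and form the nonnegative rank-one matrix
\begin{equation}
\bXi(i,j):=\tilde a_i\,1\{\bp_i^T\bg>t\}\cdot\tilde b_j\,1\{\bq_j^T\bg>t\}.
\end{equation}
Its mean is $\bZ(i,j)=\tilde a_i\tilde b_j\Gamma(c_{ij})$. By \eqref{eq:heavy} and \eqref{eq:gauss}, $u:=K/\ip{\bV}{\bZ}=O(M^{1/(1+r)}\ln M)$. The weights $\tilde a_i^2\tilde b_j^2$ sum to at most $K^2$ over all pairs. By \eqref{eq:cut}, they sum to at most $K^2/M$ over the close pairs. Using \eqref{eq:gauss} with $c=1$ for the close pairs and $c=\theta$ for the others, we get
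\begin{equation}
\|\bZ\|_\rmF^2+\frac{\bbE\|\bXi\|_\rmF^2}M=\sum_{i,j}\tilde a_i^2\tilde b_j^2\Big(\Gamma(c_{ij})^2+\frac{\Gamma(c_{ij})}M\Big)\le\frac{2K^2}{M^2}+\frac{2K^2}{M^{2/(1+\theta)}}.
\end{equation}
By Lemma~\ref{lem:sample}, the average of $M$ copies of $u\bXi$ has expected energy at least $2K-O(K^2M^{-\tau}\ln^2M)$. Now $K\le(M/C_0)^{1/\mu}$, and $M^{1/\mu-\tau}\ln^2M$ is bounded by \eqref{eq:exponent}. The error term is therefore $O(C_0^{-1/\mu}K)$, which is at most $K$ once $C_0$ is large. This completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}
Let $(x,y)$ be uniform on $\{-1,1\}^n\times\{-1,1\}^n$, and let $\xi_p$ be the distribution with density $\psi_p:=\prod_l(1+px_ly_l)$. We use the following inequality, which is the case $b=1$ of the cited lemma.

\begin{lemma}[Chakrabarti and Regev {\cite[Lemma 2.5]{CR}}]\label{lem:CR}
There is $c_0>0$ such that, for all large $n$ and all $I,J\subseteq\{-1,1\}^n$,
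\begin{equation}
\tfrac12\big(\xi_{4/\sqrt n}(I\times J)+\xi_{-4/\sqrt n}(I\times J)\big)\ge\tfrac23\,\xi_0(I\times J)-2^{-c_0n}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kappa}]
Implied constants are absolute. Let $T:=\frac23-\frac12(\psi_{4/\sqrt n}+\psi_{-4/\sqrt n})$. Since $\bbE\psi_p^4=(1+6p^2+p^4)^n$, we have $\|T\|_{L^4}=O(1)$. Lemma~\ref{lem:CR} and H\"older's inequality give
\begin{equation}
\bbE[T1_{I\times J}]\le\min\big\{2^{-c_0n},\,O(\xi_0(I\times J)^{3/4})\big\}\le O\big(2^{-c_0n/4}\xi_0(I\times J)^{9/16}\big).
\end{equation}
Apply this to the level sets of nonnegative functions $w(x)$ and $h(y)$ of unit $L^2$ norm. By Chebyshev's inequality and $\int_0^\infty\min\{1,s^{-9/8}\}\,ds<\infty$, we obtain $\bbE[Twh]\le\lambda$ for some $\lambda=O(2^{-c_0n/4})$. Thus the matrix $\bT_0:=2^{-n}T$ has $\|\bT_0\|_\rmF=O(1)$ and
\begin{equation}\label{eq:copos}
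\bw^T\bT_0\bh\le\lambda\|\bw\|_2\|\bh\|_2\quad\text{for all }\bw,\bh\ge0 .
\end{equation}

Let $g$ be a standard Gaussian variable. The function $q=1_{[-1,1]}$ satisfies $\bbE q(g+4)^2<\frac23\bbE q(g)^2$. Polynomials are dense in $L^2$ of the equal mixture of the laws of $g-4$, $g$ and $g+4$. Hence the same strict inequality holds for a fixed even polynomial $q$, whose coefficients we may take to be integers. Let $D$ be its degree, let $z:=x^Ty/\sqrt n$, and set $\bV_0(x,y):=2^{-n}q(z)^2$.

The moments of $z$ under $\xi_0$ and $\xi_{\pm4/\sqrt n}$ converge to those of $g$ and $g\pm4$. So $\|\bV_0\|_\rmF=O(1)$ and $\ip{\bT_0}{\bV_0}\ge c_1>0$ for large $n$. The singular values of $\bV_0$ are the absolute values of the coefficients of $q(z)^2$ as a multilinear polynomial in $x_1y_1,\ldots,x_ny_n$. This polynomial has degree at most $2D$, and its coefficients are integer multiples of $n^{-D}$. Therefore $\bV_0$ has rank $K_0\le(n+1)^{2D}$, and $\sigma_1(\bV_0)/\sigma_{K_0}(\bV_0)=O(n^D)$.

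Let $\bV$ and $\bT$ be direct sums of $m$ copies of $\bV_0$ and $\bT_0$, so that $K=mK_0$. By the Cauchy--Schwarz inequality, \eqref{eq:copos} also holds for $\bT$. Let $\bX=\sum_{k=1}^M\bX_k$ have nonnegative rank-one terms, and suppose that $\|\bV-\bX\|_\rmF\le c\|\bV\|_\rmF$ for a small enough $c$. Since $\sum_k\|\bX_k\|_\rmF^2\le\|\bX\|_\rmF^2$,
\begin{equation}
c_1m/2\le\ip{\bT}{\bX}\le\lambda\sum_k\|\bX_k\|_\rmF\le\lambda\sqrt M\,\|\bX\|_\rmF=O(\lambda\sqrt{Mm}).
\end{equation}
Hence $M=\Omega\big(K2^{c_0n/2}(n+1)^{-2D}\big)$. Taking $n:=\lfloor\kappa^{1/(D+1)}\rfloor$ and $c<1/(D+1)$ proves the theorem.
\end{IEEEproof}

\end{document}
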